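\documentclass[reprint,aip,jcp]{revtex4-2}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Representational power of neuron product states: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neuron product states (NPS) extend the restricted Boltzmann machine to
activation functions that can carry the signs of a fermionic wavefunction.
Li, Zhao, and Zhang [arXiv:2511.04932] gave conditions for their
universality and proved them by matching Fourier coefficients recursively.
We give a short proof based on two product identities. The first shows that
the reciprocal of a nowhere-zero NPS is again an NPS. The second produces
an NPS that rescales one amplitude and leaves all others unchanged. No
Fourier expansion, recursion, or error estimate is needed, and every real
wavefunction without zero amplitudes is represented exactly. When the
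activation function is continuous near a sign change, an independent
argument shows that $2^K$ neurons suffice for $K$ spin-orbitals at any
accuracy.
\end{abstract}

\maketitle

\section{Introduction}
A variational treatment of a quantum many-body problem can only be as
accurate as its ansatz allows. A basic question about any ansatz is
therefore whether it is universal, that is, whether it comes arbitrarily
close to every wavefunction once it is made large enough. Configuration
interaction and matrix product states have this property. For neural
network quantum states, which began with the restricted Boltzmann machine
(RBM) ansatz of Carleo and Troyer\cite{carleo}, the answer depends on the
architecture and on the activation function.

Neuron product states\cite{wu,lzz} (NPS) keep the product form of the RBM
and allow a general activation function $\phi$. For $K\ge1$ spin-orbitals
with occupation numbers $\vec n\in\mathcal B^K=\{0,1\}^K$, they read
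\begin{equation}
\Psi_{\mathrm{NPS}}(\vec n)=\mathcal N\prod_{\alpha=1}^{N_h}
\phi(b_\alpha+\vec w_\alpha^T\vec n).\label{eq:nps}
\end{equation}
All parameters are real, $\mathcal N\ne0$ is a normalization constant, and
each of the $N_h$ factors is called a neuron. The ansatz is
\emph{universal} if every $\Psi:\mathcal B^K\to\mathbb R$ is a limit of
functions of this form, with $N_h$ unrestricted.

The main theorem of Li, Zhao, and Zhang (Theorem~4 of
Ref.~\onlinecite{lzz}) concerns analytic activation functions, possibly
defined piecewise. It states that NPS are universal if and only if $\phi$
takes both signs and its logarithm is not a polynomial of degree less than
$K$. The classical theorem for feedforward networks\cite{leshno} does not
give this directly, because a neuron can enter Eq.~\eqref{eq:nps} only
with a positive integer exponent. The proof in Ref.~\onlinecite{lzz}, the
only earlier one known to us, first splits off the signs of the target. It
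then expands the logarithm of the remainder in the Walsh--Hadamard basis,
derives the small-weight asymptotics of the coefficients of a neuron, and
eliminates $2^K-1$ coefficients in order of decreasing degree. Each step
rounds an exponent and alters the coefficients of lower degree.

In this work we observe that the integer exponents need not be positive.
The product of all particle--hole flipped copies of a neuron is constant,
so the ansatz is closed under division. Inclusion--exclusion then isolates
a single configuration exactly, and the amplitudes can be set independently
of one another, signs included. What remains is a question about one real
number.

The ingredients have clear precedents. Adjusting one configuration at a
time is the strategy of Le Roux and Bengio\cite{leroux} for RBM; see also
Ref.~\onlinecite{reinhart}. Inverting an element by multiplying its
conjugates is the familiar norm trick of algebra. The cancellation in
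Eq.~\eqref{eq:spike} below is the one used in the M\"obius inversion proof
of the Hammersley--Clifford theorem\cite{grimmett}. The alternating product
\eqref{eq:lambda} is, up to inversion, the multiplicative $K$-point
interaction\cite{beentjes}, whose logarithm Bulso and Roudi\cite{bulso}
computed for RBM with general hidden units. From Ref.~\onlinecite{lzz} we
keep the use of small weights, the placement of a neuron across a sign
change, and the degree count for necessity. Our contribution is to combine
division with inclusion--exclusion inside the ansatz. The proofs below rely
on no result from these works.

Section~\ref{sec:general} contains the complete proof.
Section~\ref{sec:continuous} adds a bound on the number of neurons for
continuous activation functions. The Appendix, which is not needed for
either proof, examines the hypotheses.

\section{NPS with general activation functions}\label{sec:general}
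Let $\phi\not\equiv0$ be a real function on an open interval, possibly
$\mathbb R$, in which the arguments of all neurons are required to lie. Put
$\kappa=\ln|\phi|$ wherever $\phi\ne0$. We say that $\phi$ \emph{changes
sign at} $x_0$ if, for some $\delta>0$, it is positive on one of the
intervals $(x_0-\delta,x_0)$ and $(x_0,x_0+\delta)$ and negative on the
other. A jump at $x_0$ is allowed.

\begin{theorem}\label{thm:main}
(a) The NPS ansatz is universal, and represents every nowhere-zero real
wavefunction exactly, if
\begin{enumerate}
\item $\phi$ changes sign at some point $x_0$, and
\item on some open interval $J$, $\phi$ is nonzero and $K$ times
continuously differentiable, and $\kappa$ is not a polynomial of degree
less than $K$.
\end{enumerate}
(b) Conversely, if the ansatz is universal, then $\phi$ takes both signs
and $\kappa$ is not a polynomial of degree less than $K$.
\end{theorem}

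This contains the theorem of Ref.~\onlinecite{lzz}, with the hypotheses
written in the form in which its proof uses them. That proof includes the
constant $\mathcal N$, assumes a point of sign change, and applies the
second condition to a local Taylor series of $\kappa$. It takes
$\mathcal N>0$, which can be arranged in (a) by adding one negative
constant neuron.

In particular, let $\phi$ be analytic, or more generally continuous and
piecewise analytic with isolated zeros. If $\phi$ takes both signs, it
changes sign at one of the finitely many zeros between a positive and a
negative value. Since $\kappa\to-\infty$ at that zero, condition~2 holds on
either side of it. Thus (a) and (b) give the stated equivalence word for
word. For arbitrary piecewise analytic functions the hypotheses must be
read as in (a), since the Appendix shows that the literal statement can
fail.

Let $\mathcal G$ be the set of NPS that vanish nowhere on $\mathcal B^K$.
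It contains the nonzero constants and is closed under pointwise
multiplication. For $\vec m,\vec n\in\mathcal B^K$, write
$|\vec n|=\sum_kn_k$ and
\begin{align*}
(\vec m\oplus\vec n)_k&=m_k+(1-2m_k)n_k,\\
(\vec m\wedge\vec n)_k&=m_kn_k.
\end{align*}
The first operation flips the occupations selected by $\vec m$, and the
second empties those not selected. For fixed $\vec m$, both map
$\mathcal B^K$ into itself and are affine in $\vec n$, so they turn neurons
into neurons. Hence, if $f\in\mathcal G$, then $f(\vec m\oplus\vec n)$ and
$f(\vec m\wedge\vec n)$ belong to $\mathcal G$ as functions of $\vec n$.

\begin{lemma}\label{lem:group}
If $f\in\mathcal G$, then $1/f\in\mathcal G$.
\end{lemma}

\begin{proof}
As $\vec m$ runs through $\mathcal B^K$, so does $\vec m\oplus\vec n$.
Thus $C=\prod_{\vec m}f(\vec m\oplus\vec n)$ is a nonzero constant, and
\begin{equation}
\frac1{f(\vec n)}=\frac1C\prod_{\vec m\ne\vec0}f(\vec m\oplus\vec n).
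\label{eq:inverse}
\end{equation}
The right-hand side belongs to $\mathcal G$.
\end{proof}

For a nowhere-zero function $f$ on $\mathcal B^K$, define
\begin{equation}
\Lambda(f)=\prod_{\vec m\in\mathcal B^K}f(\vec m)^{(-1)^{|\vec m|}}.
\label{eq:lambda}
\end{equation}
We have $\Lambda(fg)=\Lambda(f)\Lambda(g)$, and $\Lambda=1$ on constants.
By Lemma~\ref{lem:group}, $\Gamma=\Lambda(\mathcal G)$ is a multiplicative
group of nonzero real numbers. It is generated by the values of $\Lambda$
on single nowhere-zero neurons.

\begin{lemma}\label{lem:gamma}
Every function $\Psi:\mathcal B^K\to\Gamma$ belongs to $\mathcal G$. The
ansatz is universal if and only if $\Gamma$ is dense in $\mathbb R$.
\end{lemma}

\begin{proof}
For $f\in\mathcal G$, Lemma~\ref{lem:group} shows that $\mathcal G$
contains
\begin{equation}
g(\vec n)=\prod_{\vec m\in\mathcal B^K}
f(\vec m\wedge\vec n)^{(-1)^{|\vec m|}}.\label{eq:spike}
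\end{equation}
If $\vec n=(1,\dots,1)$, then $g(\vec n)=\Lambda(f)$. Otherwise some
$n_k=0$. Flipping $m_k$ then preserves $\vec m\wedge\vec n$ and reverses
the exponent, so the factors cancel in pairs and $g(\vec n)=1$. By flipping
occupations, we can move the value $\Lambda(f)$ to any chosen
configuration. Multiplying one such function for each configuration gives
any $\Psi:\mathcal B^K\to\Gamma$.

If $\Gamma$ is dense, universality follows. Conversely, assume universality
and let $r\ne0$. The function equal to $r$ at $\vec0$ and to $1$ elsewhere
is a limit of NPS $f_j$. For large $j$ these vanish nowhere, and
$\Lambda(f_j)\to r$. Hence $\Gamma$ is dense.
\end{proof}

It remains to evaluate $\Lambda$ on a single neuron.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:gamma}, it suffices to show that
$\Gamma=\mathbb R\setminus\{0\}$. We use the neurons
$f_{b,h}(\vec n)=\phi(b+h|\vec n|)$.

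By condition~2, there is $b\in J$ with $\kappa^{(K)}(b)\ne0$. For small
$h\ge0$, all $2^K$ values of $f_{b,h}$ have the same sign, so
$\Lambda(f_{b,h})>0$. Applying the fundamental theorem of calculus once in
each variable gives
\begin{align}
\ln\Lambda(f_{b,h})&=\sum_{\vec m}(-1)^{|\vec m|}\kappa(b+h|\vec m|)
\nonumber\\
&=(-1)^K\int_{[0,h]^K}\kappa^{(K)}\Big(b+\sum_kt_k\Big)\,d^Kt.
\end{align}
This is continuous in $h$, zero at $h=0$, and nonzero for small $h>0$.
Therefore $\Gamma$ contains an interval of positive length with endpoint
$1$. Every positive number is an integer power of a number in this
interval, so $\Gamma$ contains all positive numbers.

Next, use condition~1 with $0<h<\delta/K$ and $b=x_0-h/2$. The value
$f_{b,h}(\vec0)$ has one sign and the other $2^K-1$ values have the
opposite sign. Both counts are odd, so $\Lambda(f_{b,h})<0$. Hence
$\Gamma=\mathbb R\setminus\{0\}$.

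(b) Let $f$ be a nowhere-zero neuron. If $\phi$ does not take both signs,
then $\Lambda(f)>0$, so $\Gamma\subseteq(0,\infty)$. If $\kappa$ is a
polynomial of degree less than $K$, then each monomial of $\ln|f(\vec m)|$
omits some $m_k$ and cancels in the alternating sum $\ln|\Lambda(f)|$, so
$\Gamma\subseteq\{1,-1\}$. In neither case is $\Gamma$ dense, and
Lemma~\ref{lem:gamma} excludes universality.
\end{proof}

Remarks: Lemma~\ref{lem:gamma} assumes no regularity, so it characterizes
universality for every real activation function. The connection with
correlator product states\cite{changlani} noted in Ref.~\onlinecite{lzz}
also becomes exact. Condition~2 persists when $K$ is decreased. Under the
hypotheses of (a), each real correlator without zero entries is therefore,
up to a constant, a product of neurons supported on its own sites.

\section{NPS with continuous activation functions}\label{sec:continuous}
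The construction above can use many neurons. If $\phi$ passes continuously
through zero, as $\cos x$ and $\tanh x$ do, one neuron per configuration is
enough. The following argument does not use the two lemmas, and by itself
it proves universality for every analytic $\phi$ that takes both signs.

\begin{theorem}\label{thm:width}
If $\phi$ changes sign at $x_0$ and is continuous near $x_0$, then the NPS
ansatz with $N_h=2^K$ is universal.
\end{theorem}

\begin{proof}
Shrink $\delta$ so that $\phi$ is continuous on $(x_0-\delta,x_0+\delta)$,
and fix $0<h<\delta/K$. Let $\Psi$ be the target. By the intermediate value
theorem, $\phi$ maps each neighborhood of $x_0$ onto a neighborhood of $0$.
For small $t>0$ we can therefore choose biases $b_{\vec m}$ with
$\phi(b_{\vec m})=t\Psi(\vec m)$, such that $b_{\vec m}\to x_0$ as $t\to0$.
Separating the factor $\vec m=\vec n$ gives
\begin{multline}
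\frac1t\prod_{\vec m}\phi(b_{\vec m}+h|\vec m\oplus\vec n|)\\
=\Psi(\vec n)\prod_{\vec m\ne\vec n}
\phi(b_{\vec m}+h|\vec m\oplus\vec n|).\label{eq:width}
\end{multline}
As $t\to0$, the last product tends to
\begin{equation*}
C=\prod_{j=1}^K\phi(x_0+jh)^{\binom Kj}\ne0,
\end{equation*}
which does not depend on $\vec n$. The left-hand side of
Eq.~\eqref{eq:width}, divided by $C$, is thus an NPS with $2^K$ neurons
that converges to $\Psi$.
\end{proof}

Remarks: Neurons that depend on the Hamming distance $|\vec m\oplus\vec n|$
are standard\cite{lzz,reinhart}. Theorem~3 of Ref.~\onlinecite{lzz} also
uses $2^K$ neurons, but needs $\phi$ to saturate so that the unwanted
factors tend to $1$. In Eq.~\eqref{eq:width}, symmetry makes their product
constant in the limit, so saturation is unnecessary.

\section{Conclusion}
The universality theorem for NPS follows from the identities
\eqref{eq:inverse} and \eqref{eq:spike} and the evaluation of one
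alternating product. The same argument gives exact representations of
nowhere-zero wavefunctions and a criterion valid for arbitrary activation
functions. Like the original construction, ours use exponentially many
neurons, and they leave open which physical states admit compact NPS.

\section*{Appendix: Role of the hypotheses in Theorem~\ref{thm:main}}
Three conventions appear in the proof in Ref.~\onlinecite{lzz} but not in
the statement given there. None can simply be dropped.

\subsection{The normalization constant}
The function $\phi(x)=\frac12\cos x$ satisfies conditions~1 and~2. Without
$\mathcal N$, all amplitudes in Eq.~\eqref{eq:nps} are at most $\frac12$ in
absolute value, so a normalized basis state cannot be approximated.

\subsection{The point of sign change}
Let $K\ge2$, $T(x)=\max(0,1-4|x|)$, and $\phi(x)=T(x)-T(x-1)$. This
piecewise linear function takes both signs and satisfies condition~2. Each
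argument of a nowhere-zero neuron lies at distance less than $\frac14$ from
an integer $p\in\{0,1\}$, and the corresponding value has sign $(-1)^p$.
Fix $n_3,\dots,n_K$ and label these integers by $n_1n_2$. Since the
argument is affine, $|p_{00}+p_{11}-p_{01}-p_{10}|<1$, so this integer
vanishes. Each such face therefore carries an even number of negative
values. Hence $\Gamma\subseteq(0,\infty)$, and the ansatz is not universal.

\subsection{The local form of condition 2}
Let $\phi$ equal $-1$, $2$, and $4$ on $(-\infty,0)$, $[0,1)$, and
$[1,\infty)$, respectively. It changes sign at $0$, and neither $\ln\phi$
nor $\ln|\phi|$ is a polynomial on its domain. Nevertheless,
$\Gamma\subseteq\{\pm2^j:j\in\mathbb Z\}$, so the ansatz is not universal.

Steps are the only such obstruction. Suppose that $\phi$ is piecewise
analytic with isolated zeros and satisfies condition~1 but not condition~2.
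Then $\kappa$ is a polynomial of degree less than $K$ on each piece. Let
$P$ and $Q$ be the polynomials to the left and right of a breakpoint $x_1$.
For small $h>0$ and $b\in(x_1-h,x_1)$, the alternating sum of
$Q(b+h|\vec m|)$ vanishes, which leaves
\begin{equation*}
\ln|\Lambda(f_{b,h})|=P(b)-Q(b).
\end{equation*}
If $P-Q$ is not constant, the numbers $\Lambda(f_{b,h})^2$ fill an interval
of positive length. The group $\Gamma$ then contains all positive numbers,
and condition~1 gives $\Gamma=\mathbb R\setminus\{0\}$. Thus universality
can fail only if, away from the breakpoints, $\kappa$ is a single
polynomial of degree less than $K$ plus a step function.

\end{document}
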